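# Phantom Obstacles: A Critical Dimension for the Punctured Model Space of Random Half-Space Sensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether randomly chosen binary sensors give an agent a topologically correct model of its world. The model is the punctured model space of Guralnik and Koditschek. The world is a compact, connected domain $X\subset\mathbb R^D$ with smooth boundary, $D\ge2$. The sensors are the half-spaces of a stationary isotropic Poisson process of intensity $n\to\infty$. We prove that (1) for $D\le4$, the model has the wrong homotopy type with probability $(\lambda+o(1))n^{D-5}$; (2) for $D=5$, it is with high probability homotopy equivalent to the wedge of $X$ with a number of $4$-spheres that is asymptotically Poisson with mean $\lambda$; (3) for $D\ge6$, its $(D-1)$-st Betti number is $(\lambda+o(1))n^{D-5}$ in probability. The constant $\lambda$ is an explicit quartic curvature integral over $\partial X$, and is positive unless $X$ is convex.

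## I. Introduction

### A. Motivation

In the memory architecture of Guralnik and Koditschek [1], a reading of all of an agent's binary sensors is a vertex of a cube. The readings that actually occur induce a subcomplex $\mathbf M^\times$, the *punctured model space*. The vertices missing from it play the role of obstacles.

One of the architecture's main guarantees is that $\mathbf M^\times$ has the homotopy type of the state space when the sensors are rich enough [1], [2]. Richness is a good-cover condition on the sets of states that witness the cubes of $\mathbf M^\times$. It therefore depends on how the sensors fit the environment.

An agent with no prior knowledge cannot arrange such a fit. It can only carry many unstructured sensors. *Is that enough?* For random linear threshold sensors the answer depends on the dimension.

### B. Contribution

For the domains and sensors described in the abstract, we establish the following (Theorem II.2).

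**(i) Recovery up to dimension four.** The model is correct with probability tending to one. For non-convex $X$ we find the leading term of the failure probability.

**(ii) A Poisson law in dimension five.** The probability of a correct model tends to $e^{-\lambda}$. The errors are wedge summands $S^4$.

**(iii) Failure from dimension six on.** For non-convex $X$, the spurious homology grows like $n^{D-5}$. Adding sensors makes the model worse.

**(iv) One mechanism.** To leading order, every error is a *phantom obstacle*: a thin simplicial cell that lies inside a real obstacle but is surrounded by cells the agent can enter.

The exponent can be read as follows. About $n^{D-1}$ cells meet $\partial X$. Near a given cell, curvature causes trouble only if one hyperplane almost contains an almost tangent line cut out by others, which has probability about $n^{-2}$. We show that one such coincidence never changes the homotopy type, whereas two can.

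### C. Overview and Related Literature

*1) Hyperplane codes.* For convex $X$, generic half-space readings form a lopsided set in the sense of Lawrence [4], and their cubical complex is contractible [5], [6]. Our deletion of one sensor at a time is borrowed from that theory. Itskov, Kunin and Rosen [7] prove shellability of a related simplicial complex, also for convex $X$. For non-convex $X$, the closest result we know is the sufficient condition of [1], [2]. The complex $\mathbf M^\times$ reappears in [3].

*2) Random tessellations.* Plan and Vershynin [8] show that random hyperplanes approximately preserve distances. Hug and Schneider [9] study the approximation of convex bodies by Poisson hyperplanes. These results are metric, and do not see the defects studied here, which have the size of a single cell.

*3) Topological reconstruction.* Suitable unions of balls around dense random samples recover a submanifold in every dimension [10]. In contrast, three-dimensional grid digitizations may need repair at every resolution [11]. We know of no earlier result giving a critical dimension for $\mathbf M^\times$.

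### D. Organization of the Paper

Section II states the theorem. Section III analyzes the model near a boundary point. Section IV counts the defects and passes from local to global topology. The longer proofs are in the appendix.

**Table I. Main symbols**

| Symbol | Meaning | Section |
|---|---|---|
| $X,\ O,\ k$ | state space, its complement, $D-1$ | II-A |
| $Q(\mathcal C),\ U(\mathcal C)$ | complex and open set of a family of cells | II-A |
| $N,\ \kappa,\ \lambda$ | number of phantoms, curvature, limiting constant | II-B |
| $\delta,\ \rho,\ \eta$ | cell size bound, patch size, tolerance | II-C |
| $N^\circ$ | number of free frames | III-D |

## II. Random Sensoria: From Half-Spaces to a Model Space

### A. Observation Model

Fix $D\ge2$ and put $k=D-1$. Let $X\subset\mathbb R^D$ be a compact, connected $D$-dimensional manifold with $C^\infty$ boundary, and let $O=\mathbb R^D\setminus X$.

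A sensor reports the sign of $g(x)=u\cdot x-\tau$, and $H=\{g=0\}$ is its hyperplane. The pairs $(u,\tau)\in S^{D-1}\times\mathbb R$ form a Poisson process of intensity $n\mu$. Here $\mu$ is the product of the uniform probability measure and Lebesgue measure. The hyperplanes crossing a segment of length $t$ have $\mu$-measure $\gamma t$, where $\gamma$ is the mean absolute value of a coordinate of $u$.

The hyperplanes cut $\mathbb R^D$ into closed polytopes, the *cells*. For a finite family $\mathcal C$ of cells, let $Q(\mathcal C)$ be the cubical complex induced by their sign vectors: a cube is present when all its vertices are. Let $\mathcal C_X$ be the family of cells meeting $X$. Then
$$\mathbf M^\times=Q(\mathcal C_X)$$
is the punctured model space of [1] for any agent whose recorded implications are all true.

Let $U(\mathcal C)$ be the complement of the union of the cells outside $\mathcal C$. If every vertex of a cube is a cell, choose an interior point of each. Their convex hull contains a point at which exactly the cube's free sensors vanish. So cubes are dual to faces of the tessellation, and $Q(\mathcal C)$ is a subcomplex of the dual decomposition of $\mathbb R^D$. The usual retraction in the barycentric subdivision makes $Q(\mathcal C)$ a deformation retract of $U(\mathcal C)$.

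### B. Phantoms and the Main Theorem

**Definition II.1 (Phantom).** A *phantom* is a simplicial cell disjoint from $X$, all of whose neighbours meet $X$. A neighbour is any other cell that touches it. Let $N$ be the number of phantoms.

For example, let two almost tangent lines cross just inside a circular obstacle in the plane. Suppose a third line, and no other, cuts their two chords. The three lines bound a phantom triangle, whose six neighbours form an unfilled hexagon in $\mathbf M^\times$.

Let $\kappa(p,v)=\mathrm{II}_p(v,v)$ be the normal curvature of $\partial X$ in the unit direction $v$, signed to be positive on a ball-shaped obstacle. Put
$$\lambda=c_D\int_{\partial X}\int_{v\in T_p\partial X,\ |v|=1}\max\{\kappa(p,v),0\}^4\,dv\,dp,$$
where both integrals use surface measure and $c_D>0$ is given in (2) below. A connected smooth domain with $\kappa\le0$ everywhere is convex, so $\lambda>0$ exactly when $X$ is not convex.

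**Theorem II.2 (Critical Dimension).** *As $n\to\infty$:*

**(a)** *If $D\le5$, then with probability $1-o(n^{D-5})$, the space $\mathbf M^\times$ is homotopy equivalent to the wedge of $X$ with $N$ copies of $S^{D-1}$.*

**(b)** *If $D\le4$, then $\mathbb P(\mathbf M^\times\not\simeq X)=(\lambda+o(1))\,n^{D-5}$.*

**(c)** *If $D=5$, then $N$ converges in law to a Poisson variable of mean $\lambda$, and $\mathbb P(\mathbf M^\times\simeq X)\to e^{-\lambda}$.*

**(d)** *If $D\ge6$, then $n^{5-D}b_j(\mathbf M^\times)$ converges in probability to $\lambda$ for $j=D-1$, and to $0$ for every other $j$.*

### C. Scales and Patches

Throughout, $n$ is large. Set
$$\delta=\frac{(\log n)^{3/2}}n,\qquad \rho=\frac{(\log n)^2}n,\qquad \rho_j=100^j\rho,\qquad \eta=e^{-\sqrt{\log n}}.$$
We write $a\preceq b$, or $a=\tilde O(b)$, if $|a|\le\eta^{-C}b$ for a fixed exponent $C$. Such factors absorb powers of $\log n$ and are $n^{o(1)}$.

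Let $\mathcal E$ be the event that, in a fixed large ball around $X$, all cells have diameter at most $\delta$ and every ball of radius $2\rho_D$ meets at most $\log^3n$ hyperplanes. Two balls of radius $\delta/10$ with centres at least $\delta/2$ apart are left unseparated with probability at most $e^{-cn\delta}$. With Poisson tail bounds and a union bound over a net, this shows that $\mathbb P(\mathcal E^c)$ decays faster than every power of $n$.

Fix a $(\rho/10)$-net of $\partial X$ with $O(\rho^{-k})$ points. A *patch* is a set $Y=X\cap B$, where $B$ is a closed ball of radius $\rho_j$, $0\le j\le D$, centred at a net point.

By Sard's theorem, *general position* holds almost surely for every patch. This means that at each point, those of the hyperplanes, $\partial X$ and $\partial B$ that pass through it have independent normals.

## III. Local Structure of the Model

Fix a patch $Y=X\cap B$ with centre $p$, and let $A$ be the set of sensors meeting $B$. We write $J+i$ and $J-i$ for adding and removing an element.

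### A. Deleting a Sensor

Everything in this subsection also applies to subsets of $A$. Let $Q(A)$ be the complex induced by the zero-free sign vectors on $A$ of points of $Y$. We write cubes as vectors in $\{+,-,0\}^A$, with zeros marking the free directions. A cube is *witnessed* if it is the sign vector of a point of $Y$.

For a sign vector $\sigma$ defined on part of $A$, put
$$F(\sigma)=\{q\in Y:\ g_i(q)=0\text{ if }\sigma_i=0,\ \ \sigma_ig_i(q)\ge0\text{ if }\sigma_i=\pm\}.$$
By general position, a cube $\sigma$ is witnessed exactly when $F(\sigma)\ne\emptyset$. Its faces are then witnessed too.

A set $J\subset A$ is *split* if $Y\cap\bigcap_{i\in J}H_i$ is disconnected. The empty space counts as connected.

**Lemma III.1 (Deletion).** *Forgetting a coordinate $h$ maps any induced subcomplex of a cube onto its image by a homotopy equivalence. The image of $Q(A)$ contains every witnessed cube of $Q(A-h)$.*

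*Proof.* Let $Q_\pm$ be the projections of the parts with $h=\pm$. The complex is the double mapping cylinder of $Q_+\leftarrow Q_+\cap Q_-\to Q_-$, and its image is $Q_+\cup Q_-$. This gives the first claim.

A witness can be moved off $H_h$. Nearby points then realize all vertices of its cube with the same sign of $h$. ∎

We say that a cube in the image *lifts*.

**Lemma III.2 (Cutting).**

(a) *Let $F$ be compact and connected, and let the continuous function $g$ have a zero on $F$. Then every component of $F\cap\{g\ge0\}$ meets $\{g=0\}$.*

(b) *If $F(\sigma)$ is disconnected, then some split set contains the zeros of $\sigma$ and is contained in the domain of $\sigma$.*

(c) *Erasing any zero entry of a minimal unwitnessed cube of $Q(A)$ gives a vector $\sigma$ with $F(\sigma)$ disconnected.*

*Proof.* (a) A component missing $\{g=0\}$ lies in a clopen subset of $F\cap\{g\ge0\}$ that misses $\{g=0\}$. That subset would be clopen in $F$.

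(b) By (a), any nonzero entry can be either erased or replaced by zero while keeping $F(\sigma)$ disconnected. Repeat until none is left.

(c) The erased sensor takes both signs on $F(\sigma)$, by minimality. It has no zero there, because the cube is unwitnessed. ∎

**Corollary III.3 (One Sensor Is Harmless).** *If $A$, or $A-h$ for some $h$, contains no split set, then $Q(A)$ is contractible.*

*Proof.* By Lemma III.2, all cubes are witnessed for any set of sensors containing no split set. Delete $h$, and then the other sensors one at a time, using Lemma III.1. ∎

### B. Folds

Rescale $B$ to the unit ball. Choose coordinates $(y,z)\in\mathbb R^k\times\mathbb R$ in which $T_p\partial X=\{z=0\}$ and
$$O=\{f>0\},\qquad f=z-\varphi(y),\qquad \operatorname{Hess}\varphi=\rho_j(\mathrm{II}_p+O(\rho))\quad\text{on }4B.$$
On $4B$, the function $\varphi$ and its first two derivatives are bounded by $\varepsilon_p=C\rho(\|\mathrm{II}_p\|+\rho)$.

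Multiply each sensor by an independent uniform factor from $[1,2]$, and write
$$g_i=\ell_i(y)+\theta_iz,\qquad \ell_i(y)=\alpha_i+a_i\cdot y,\qquad u_i=(a_i,\theta_i).$$
Given $|A|$, the coefficient vectors are independent, with bounded density and bounded support in $\mathbb R^{k+2}$. We call $\ell_i\in\mathbb R^{k+1}$ the *trace* of the sensor.

A *fold* is a pair $(h,I)$, with $h\notin I$ and $|I|\le k-1$, such that
$$\Big|\ell_h-\sum_{i\in I}b_i\ell_i\Big|\le C\varepsilon_p\quad\text{for some } b_i\in[-1,1].$$

**Lemma III.4.** *For a suitable constant $C$, every split set has the form $I+h$ for a fold $(h,I)$.*

*Proof.* Let $J$ be split and let $E=\bigcap_JH_i$. Then $E\cap B$ is a ball of positive dimension, so $|J|\le k$. Let $o$ be its centre and $r\le1$ its radius. On this ball $f$ has a zero $q$ and at least two local minima.

Let $G$ be the gradient of $f|_E$. If $|G|>2\varepsilon_p$ throughout $E\cap B$, each local minimum is a fixed point of the contraction $x\mapsto o-rG(x)/|G(x)|$ (compare Polyak [12]). This is impossible, so $G=O(\varepsilon_p)$ somewhere.

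Since $\nabla f=(0,1)+O(\varepsilon_p)$, some combination $\sum_J m_ig_i$ has gradient $(0,1)+O(\varepsilon_p)$. It vanishes at $q$, whose $z$-coordinate is $O(\varepsilon_p)$. Hence $\sum m_i\ell_i=O(\varepsilon_p)$, while $\max|m_i|$ is bounded below. Divide by the largest coefficient. ∎

A *double fold* consists of folds $(h,I)$ and $(h',I')$ with $h\notin I'+h'$. By Corollary III.3 and Lemma III.4, **$Q(A)$ is contractible unless there is a double fold.**

### C. Generic Double Folds

Consider a double fold with $|I|=|I'|=k-1$ and coefficients $b,b'$. Define *ideal* sensors $g_i^\circ=g_i+O(\rho)$ by setting
$$\ell^\circ_{h'}=\sum_{I'}b_i'\ell_i,\qquad \ell_h^\circ=\sum_Ib_i\ell_i^\circ$$
and leaving all other coefficients unchanged. There are two types.

- **Type 1:** $I\not\subset I'+h'$. Put $S=I'+h'$.
- **Type 2:** $I\subset I'+h'$. Put $S=I'+h'+h$.

The double fold is *generic* if the following conditions hold, with the implicit exponents supplied by Appendix A.

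- **(G1)** Let $|J|\le k$, where $J$ is not a $k$-subset of $S$, and $h\notin J$ in type 1. Then the ideal traces in $J$ have Gram determinant $\succeq1$.
- **(G2)** Within $S$, any $k-1$ of the $a_i^\circ$, and any $k$ of the $u_i^\circ$, have Gram determinant $\succeq1$. The ideal sensors in $S$ therefore cut out a line $\Lambda^\circ\subset\{z=0\}$. Let $v$ be its unit direction.
- **(G3)** $|\kappa(p,v)|\succeq1$, and $|a_j^\circ\cdot v|\succeq1$ for all $j\notin S$.
- **(G4)** In type 2, for each $c\notin S$, the point $\Lambda^\circ\cap H_c$ is at distance $\succeq1$ from $\partial B$ and from every $H_j$ with $j\notin S+c$.

A patch is *good* if it has no double fold or has a generic one. Otherwise it is *bad*.

**Lemma III.5.** *A patch is bad with probability $O(\rho^4\eta^{c})$ for some $c>0$.*

*Proof.* See Appendix A. ∎

### D. Frames

Return to the original scale. Let $\Gamma=\eta^{-C_1}$, where $C_1$ is a sufficiently large constant depending on $D$.

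**Definition III.6 (Frame).** A *frame* is a pair $(S,c)$, where $S$ is a set of $D$ sensors whose hyperplanes meet in a single point $w\in O$, the *apex*, and $c$ is another sensor. Let $p$ be the point of $\partial X$ nearest to $w$, and let $\nu$ be the unit normal at $p$ pointing into $O$. We require a unit $v\in T_p\partial X$ with $\kappa(p,v)\ge1/\Gamma$ such that:

1. Each line $\Lambda_i=\bigcap_{j\in S-i}H_j$ makes an angle at most $\Gamma\rho$ with $v$. Its *chord*, the component of $\Lambda_i\cap O$ containing $w$, has length at most $\Gamma\rho$.
2. The plane spanned by any two of these lines has a unit direction with $\nu$-component at least $1/\Gamma$.
3. $H_c$ meets every chord, and $|u_c\cdot v|\ge1/\Gamma$.

The frame is *free* if no other sensor meets a chord. Let $N^\circ$ be the number of free frames.

**Lemma III.7.** *The hyperplanes of a free frame bound a phantom. Distinct free frames give distinct phantoms.*

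*Proof.* The simplex has vertices $w$ and $w_i=\Lambda_i\cap H_c$. No other hyperplane meets the connected union of the chords, so none meets its convex hull. Thus the simplex is a cell.

By conditions 1–3, each unit direction of $w_i-w_j$ has $\nu$-component of size $\succeq1$. The signed distance to $\partial X$ is therefore strictly monotone in these directions throughout the simplex. Its minimum lies on an edge $[w,w_i]\subset O$, so the simplex lies in $O$.

Orient the $D+1$ sensors to be positive inside the simplex. At one end of the $i$-th chord, $g_i<0<g_c$. At the other, $g_c<0<g_i$. Near either end, all sign patterns on $S-i$ occur in $X$. This realizes every pattern except all-plus and all-minus, with the other sensors unchanged. So every neighbour meets $X$.

Finally, $|w_i-w_j|\preceq\rho|w_i-w|$, so the simplex determines its apex, and hence its frame. ∎

**Proposition III.8 (Local Classification).** *Let $Y$ be a good patch. Let $\mathcal C_Y^+$ consist of the cells meeting $Y$ and the phantoms all of whose neighbours meet $Y$. Then $Q(\mathcal C_Y^+)$ is contractible, and each of these phantoms comes from a free frame.*

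*Proof.* See Appendices B and C. ∎

## IV. From Patches to the Whole Model

### A. Counting Frames

Put $\Omega=n^{D-5}$, and write $(x)_m$ for the falling factorial.

**Proposition IV.1.** *We have $\mathbb EN^\circ=(\lambda+o(1))\Omega$. For each fixed $m\ge2$,*
$$\mathbb E(N^\circ)_m=(\mathbb EN^\circ)^m+\tilde O(\rho^{1/2})\max\{\Omega,\Omega^m\}.$$

*Proof.* See Appendices D and E. ∎

### B. Filling the Phantoms

Let $\mathcal C^+$ consist of $\mathcal C_X$ and all phantoms, and put $U^+=U(\mathcal C^+)$. Let $Z$ be the number of bad patches.

**Proposition IV.2.** *On $\mathcal E$,*
$$0\le N-N^\circ\le Z\log^Cn,\qquad b_j(U^+)\le b_j(X)+Z\log^Cn.$$
*If in addition $Z=0$, then the inclusion $X\subset U^+$ is a homotopy equivalence.*

*Proof.* The neighbours of any phantom all meet one patch of radius $\rho$. If this patch is good, the phantom is counted by $N^\circ$. Only $\log^Cn$ faces of the tessellation meet any ball of radius $2\rho_D$. Together with Lemma III.7, this proves the first estimate.

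The set $U^+$ lies within $2\delta$ of $X$, so nearest point projection gives a retraction $r:U^+\to X$. Let $\mathcal C'$ consist of the cells of $\mathcal C^+$ farther than $\rho_D$ from the centres of all bad patches, and put $U'=U(\mathcal C')$.

We claim that for $q\in U'$ and $0\le j\le D$,
$$U^+\cap B(q,\rho_j/10)\ \text{ lies in a contractible subset of }\ U^+\cap B(q,2\rho_j).\tag{1}$$
If $q$ is farther than $\rho_j/5$ from $\partial X$, the small ball itself lies in $X$. Otherwise, take a patch $Y$ of radius $\rho_j$ centred within $0.3\rho_j$ of $q$. It is good, and since $\delta=o(\rho)$, the set $U(\mathcal C_Y^+)$ has the required properties.

Triangulate $U'$ by simplices of diameter at most $\delta$. We build a homotopy in $U^+$ from the inclusion of $U'$ to $r|_{U'}$ by the standard induction over skeleta. Let $\sigma$ be a $j$-simplex with a vertex $q$. The map already defined on $\partial(\sigma\times[0,1])$ stays within $2\rho_{j-1}+4\delta<\rho_j/10$ of $q$, where $\rho_{-1}=0$. By (1) it extends within $2\rho_j$ of $q$.

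If $Z=0$, then $U'=U^+$, which proves the last assertion. In general, $H_j(U')\to H_j(U^+)$ factors through $H_j(X)$. The rank of its cokernel is at most the number of cubes of $Q(\mathcal C^+)$ outside $Q(\mathcal C')$, which is at most $Z\log^Cn$. ∎

### C. Proof of Theorem II.2

The set $U(\mathcal C_X)\simeq\mathbf M^\times$ is obtained from $U^+$ by removing $N$ disjoint closed simplices. Removing a closed simplex from a connected open subset of $\mathbb R^D$ adds a wedge summand $S^{D-1}$, up to homotopy. In particular,
$$b_j(\mathbf M^\times)=b_j(U^+)+N\,\mathbf 1_{\{j=D-1\}}.$$
By Lemma III.5, $\mathbb EZ=O(\rho^{4-k}\eta^c)$, which is $o(\Omega/\log^Cn)$ for every $C$.

If $D\le5$, the event $\mathcal E\cap\{Z=0\}$ has probability $1-o(\Omega)$. On it, $U^+\simeq X$ and $N=N^\circ$. This proves (a).

If $D\le4$, Proposition IV.1 gives $\mathbb E(N^\circ)_2=o(\Omega)$. Hence $\mathbb P(N^\circ\ge1)=\mathbb EN^\circ+o(\Omega)$, which proves (b).

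If $D=5$, the factorial moments of $N^\circ$ tend to $\lambda^m$, which proves (c).

If $D\ge6$, then $\operatorname{Var}N^\circ=o(\Omega^2)$. Proposition IV.2 and Markov's inequality for $Z$ now give (d). ∎

## V. Discussion

### A. Two Examples

In the plane, formula (2) gives
$$\mathbb P(\mathbf M^\times\not\simeq X)=\Big(\frac{11\pi^3}{512}\int_{\partial X}\max\{\kappa,0\}^4\,ds+o(1)\Big)n^{-3}.$$

In dimension five, $\lambda$ is invariant under scaling. Let $X$ be a ball from which $m$ smaller open balls, with disjoint closures in its interior, have been removed. The probability of a correct model tends to $e^{-m\lambda_0}$ for an absolute constant $\lambda_0>0$, whatever the radii and positions.

### B. Scope

The theorem concerns the complex of all realizable readings. Phantoms are therefore not sampling errors, and further exploration does not remove them. We make no claim about the time needed to collect the readings, or about other families of sensors.

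## VI. Conclusion

Dense isotropic half-space sensors recover the homotopy type of a smooth, compact, connected, non-convex domain with probability tending to one exactly when its dimension is at most four. In every dimension, the leading error is the same needle-shaped simplex, and its frequency is governed by the fourth power of the curvature.

## Appendix: Proofs of Technical Results

### A. Proof of Lemma III.5

Condition on $|A|$, which we may assume is at most $\log^3n$. Choices of indices then cost only a power of $\log n$.

Given the other sensors, $(h,I)$ is a fold with probability $O(\varepsilon_p^{\,k+1-|I|})$. Indeed, the admissible traces are covered by $O(\varepsilon_p^{-|I|})$ balls of radius $O(\varepsilon_p)$. For a double fold, expose $h'$ next to last and $h$ last. The case where $|I|$ or $|I'|$ is less than $k-1$ has probability $O(\rho^5)$. If $\|\mathrm{II}_p\|<\eta^{1/2}$, any double fold has probability $O(\rho^4\eta^2)$. We may discard both cases.

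Take as parameters $b,b',\theta_h,\theta_{h'}$ and the coefficients of the other sensors. Conditions (G1)–(G4) follow from inequalities $|P|\ge\eta$, where $P$ ranges over the following polynomials:

- the Gram determinants in (G1) and (G2);
- $\mathrm{II}_p(V,V)$ and $a_j^\circ\cdot V$, where $V$ is the cross product of the $a_i$, $i\in I'$ (with $V=1$ if $k=1$);
- in type 2, $\det(\ell_{I'},\ell_c,\ell_j)$ and $(a_c\cdot V)^2(|\Lambda^\circ\cap H_c|^2-1)$.

None of these vanishes identically. For generic parameters, the ideal traces in $S$ are in general position in a $(k-1)$-dimensional space. All the $\theta_i$ are free, and so are the traces outside $S$, except that of $h$ in type 1. In that case, take $b$ to be the indicator of an element of $I\setminus S$ to see that $a_h^\circ\cdot V\not\equiv0$.

We use the following consequence of [13]. Let $P$ have bounded degree, boundedly many variables, and largest coefficient of size $K$. Then $\{|P|\le t\}$ has volume $O((t/K)^c)$ in any fixed box. Here $K\ge c\eta^{1/2}$, so each set $\{|P|\le2\eta\}$ has volume $O(\eta^c)$.

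Divide the range of $(b,b',\theta_h,\theta_{h'})$ into $O(\rho^{-2k})$ cubes of side $\rho$. Given the other sensors, each cube confines $g_h$ and $g_{h'}$ to balls of radius $O(\rho)$, an event of probability $O(\rho^{2k+4})$. A cube containing a point with $|P|<\eta$ lies in $\{|P|\le2\eta\}$. Summing over such cubes and integrating over the other sensors gives $O(\rho^4\eta^c)$. Decreasing $c$ absorbs the logarithms. ∎

### B. Arrangements with One Split Set

Fix a generic double fold. In type 1, put $(A',L)=(A-h,S)$. In type 2, put $(A',L)=(A-i,S-i)$ for any $i\in S$.

By (G1) and Lemma III.4, only $L$ can be a split subset of $A'$. Hence $Q(A')$ is contractible by Corollary III.3.

By (G2), the line $\Lambda=\bigcap_LH_i$ is $\tilde O(\rho)$-close to $\Lambda^\circ$. For $i\in L$, let $d_i$ be the unit vector orthogonal to $\Lambda$, parallel to each $H_j$ with $j\in L-i$, and with positive $z$-component. That component is $\succeq1$ by (G2). Orient $g_i$ to increase along $d_i$, and write $\mathbf +$ for the all-plus vector on $L$.

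**Lemma A.1.** *Suppose $Q(A')$ has an unwitnessed cube.*

1. *The set $\Lambda\cap B\cap O$ is an interval $(x,x')$, and exactly one sensor $c\in A'\setminus L$ separates $x$ from $x'$.*
2. *$F(\mathbf +)$ is a disjoint union of compact sets $R\ni x$ and $R'\ni x'$. For $j\notin S$, $q\in R$ and $q'\in R'$, the sequence $g_j(q),g_j(x),g_j(x'),g_j(q')$ is monotone.*
3. *Let $T$ be the cube with free directions $L+c$ and the signs of $x$ elsewhere. Then $T\subset Q(A')$. Let $e$ be its edge in direction $c$ with signs $\mathbf +$ on $L$. The unwitnessed cubes are exactly the faces $e_J\supset e$ of $T$ with free directions $J+c$, for $J\subset L$.*

*Proof.* By Lemma III.2, $L$ is split. By (G3), $f$ is strictly convex or strictly concave on $\Lambda\cap4B$. Splitting forces concavity, and gives the interval $(x,x')$.

*The sets $R$ and $R'$.* Write $q\in F(\mathbf +)$ as $q_0+q_1$, with $q_0\in\Lambda$ and $q_1$ a nonnegative combination of the $d_i$. Then
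$$0\ge f(q)\ge f(q_0)+\eta^C|q_1|.$$
So $q_0\notin(x,x')$, and the side on which $q_0$ lies defines $R$ and $R'$. The derivative of $f$ along $\Lambda$ is $\tilde O(\rho)$, so
$$|q_1|\preceq\rho\,\operatorname{dist}(q_0,\{x,x'\}).$$
Every $g_j$ with $j\notin S$ has slope of size $\succeq1$ along $\Lambda$. This proves part 2.

*Three connectivity facts.*

(α) $F(\sigma)$ is connected unless $L$ contains all zeros of $\sigma$ and lies in its domain. This is Lemma III.2(b).

(β) $F(\sigma)$ is connected if $\sigma_i=-$ for some $i\in L$. First let $\sigma$ have domain $L$ and vanish on $L-i$. Erasing entry $i$ gives a connected set $F'$, by (α). By Lemma III.2(a), every component of $F(\sigma)$ contains one of the two segments of $\Lambda\cap Y$. If there were two components, adjoining $R\cap F'$ to one and $R'\cap F'$ to the other would disconnect $F'$. For general $\sigma$, induct on the number of other nonzero entries. Erasing or zeroing such an entry gives a connected set, by (α) or by induction, and Lemma III.2(a) applies.

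(γ) If $\sigma$ extends $\mathbf +$ and has no zeros, then $F(\sigma)\cap R$ and $F(\sigma)\cap R'$ are connected. Zeroing the entries of $\mathbf +$ one at a time, using (α) and Lemma III.2(a), shows that every component of $F(\mathbf +)$ meets $\Lambda$. So $R$ and $R'$ are connected. Now impose the other inequalities one at a time. Each relevant zero set is connected by (α), and so are its intersections with the clopen sets $R$ and $R'$.

*Minimal unwitnessed cubes.* Take such a cube. By Lemma III.2(c) and (α), each of its free directions lies outside $L$ while all its other free directions lie in $L$. It is therefore an edge, with direction $c\notin L$. By (β), its signs on $L$ are $\mathbf +$. By (γ), neither $R$ nor $R'$ contains witnesses of both endpoints.

Choose witnesses $q\in R$ and $q'\in R'$ of the two endpoints. By part 2, every sensor in $A'\setminus(L+c)$ has the same sign at $q,x,x',q'$. If $c$ did not separate $x$ from $x'$, one endpoint would have witnesses near both $x$ and $x'$. Then $R$ or $R'$ would contain witnesses of both endpoints, a contradiction. This proves part 1, and shows that $e$ is the only minimal unwitnessed cube.

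*The cube $T$.* The points $x$ and $x'$ witness opposite facets of $T$, so $T\subset Q(A')$. By part 2, $g_c$ has no zero on $R\cup R'$. Every edge of $Q(A')$ with direction $c$ and signs $\mathbf +$ is therefore unwitnessed, and so equals $e$. Hence a cube containing $e$ has no free direction outside $L+c$. This proves part 3. ∎

Let $W$ be the subcomplex of witnessed cubes, and consider a subcomplex between $W$ and $Q(A')$. Suppose that, for some $j\in L$, it contains $e_J$ exactly when it contains $e_{J+j}$. Collapsing these pairs in decreasing order of dimension retracts it onto $W$. This applies to $Q(A')$ itself, so $W$ and all such subcomplexes are contractible.

### C. Proof of Proposition III.8

Suppose a family of cells contains all neighbours of a phantom but not the phantom itself. Then the phantom is a bounded component of the complement of the family's open set, which is therefore not contractible. So it suffices to show that $Q(A)$ is contractible, or becomes so after adding one phantom that comes from a free frame and whose neighbours all meet $Y$.

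We may assume that there is a generic double fold. By Lemma III.1, we need only determine which cubes of $Q(A')$ lift. If all are witnessed, all lift, so we may use Lemma A.1.

**Type 1.** If $g_h$ has the same sign at $x$ and $x'$, then $T$ lifts, and the image is $Q(A')$. Otherwise $g_h$ has constant and opposite signs on $R$ and $R'$. Then $e$ does not lift, and the image is $W$. Both images are contractible.

**Type 2.** *Ordering the sensors.* By (G2), we can multiply the sensors in $S$ by nonzero constants, of size between $\eta^C$ and $\eta^{-C}$, so that $\sum_Su_i^\circ=0$. The numbers $t_i=u_i^\circ\cdot d$ are then coordinates for $d\in v^\perp$, subject only to $\sum t_i=0$. The $z$-component of $d$ has the form $\sum\zeta_it_i$.

The vector with $t_i=1$, $t_j=-1$ and all other coordinates zero has $z$-component $\zeta_i-\zeta_j$. By (G2), $|\zeta_i-\zeta_j|\succeq1$. Label $S=\{0,\dots,k\}$ so that $0=\zeta_0<\dots<\zeta_k$, and delete sensor $0$. The present orientation of $L=\{1,\dots,k\}$ agrees with the one in Appendix B.

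*Which vertices can be missing.* Let $\widehat T$ be the $(D+1)$-cube with free directions $S+c$ lying over $T$. Suppose a pattern $\pi$ on $S$ has $\pi_i=+$ and $\pi_j=-$ for some $i<j$. Starting from $t=\pi$, increase $t_i$ and decrease $t_j$ to obtain a vector $d$ with
$$|d|\preceq1,\qquad d_z\le-1,\qquad \pi_m\,u_m^\circ\cdot d\ge1\quad(m\in S).$$
The point $w_c^\circ=\Lambda^\circ\cap H_c$ is $\tilde O(\rho)$-close to $(x,x')$. By (G3) and (G4), the points
$$w_c^\circ\pm\rho^{1/3}v+\rho^{2/3}d$$
lie in $Y$ and realize both vertices of $\widehat T$ with pattern $\pi$.

Thus a missing vertex of $\widehat T$ has one of the patterns $\pi^0,\dots,\pi^{k+1}$, where $\pi^m$ is negative exactly on $\{0,\dots,m-1\}$.

*Which cubes lift.* If no missing vertex has pattern $\pi^0$, then $T$ lifts with $g_0>0$. If none has a pattern $\pi^m$ with $m\ge1$, then $T$ lifts with $g_0<0$.

Otherwise, let $m\ge1$ be least such that some missing vertex has pattern $\pi^m$. No $e_J$ lifts with $g_0>0$, and $e_J$ lifts with $g_0<0$ exactly when $\{1,\dots,m-1\}\not\subset J$. For $m\le k$ this condition does not involve the element $k$, so the image is contractible.

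There remains the case $m=k+1$. Now the missing patterns are precisely all-plus and all-minus. The two facets of $T$ transverse to $c$ are witnessed, so they lift. Hence the two patterns are never missing on the same side of $c$. It follows that **$\widehat T$ lacks exactly two vertices, and they are antipodal.**

*The phantom.* The hyperplanes of $S+c$ bound a simplex $P$. The pattern antipodal to that of $P$ occurs nowhere in $\mathbb R^D$. So the two missing vertices are this pattern and the pattern of $P$.

Let $K$ be the convex subset of $B$ on which the other sensors have the signs of $T$. Any $D$ sensors of $S+c$ realize all their patterns in $K$, so their common zero lies in $K$. Hence $P\subset K$. Thus $P$ is a cell, it misses $X$, and all its neighbours meet $Y$. After adding $P$, the cube $T$ lifts, and the complex becomes contractible.

*The frame.* In this last case $Q(A)$ is not contractible. So Lemma A.1 applies to the deletion of every $i\in S$. Each line $\Lambda_i$ contains an edge of $P$ joining the apex $\bigcap_SH_j$ to $H_c$. This edge lies in the interval $\Lambda_i\cap B\cap O$. By part 1 of the lemma, no sensor outside $S+c$ meets that interval. The angle and curvature bounds of Definition III.6 follow from (G2) and (G3) when $C_1$ is large. So $(S,c)$ is a free frame. ∎

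### D. The First Moment

The Mecke formula [14] expresses an expected sum over tuples of distinct sensors as an integral over tuples added to the process. It gives
$$\mathbb EN^\circ=\frac{n^D}{D!}\int n\mu(V_1)\,e^{-n\mu(V_2)}\,\mu^D(dS).$$
Here $V_1$ is the set of sensors completing $S$ to a frame, and $V_2$ is the set of sensors meeting some chord.

*Coordinates.* Index $S$ by $0,\dots,k$, with unit normals $u_i$. Replace the offsets by the apex, with Jacobian $|\det(u_0,\dots,u_k)|$, and write the apex as $p+f_0\nu$. Write a unit direction of $\Lambda_0$ as
$$\xi=\sqrt{1-s_0^2}\,v+s_0\nu.$$
Put $u_0=\beta\xi+\sqrt{1-\beta^2}\,\bar u_0$ and $\bar u_i=u_i$ for $i\ge1$. Identify $\xi^\perp$ with $\mathbb R^k$ so that $\nu$ projects to the positive last axis. Let $\Delta=|\det(\bar u_1,\dots,\bar u_k)|$. Below, $d\bar u$ and $\mathbb E$ refer to independent uniform $\bar u_i\in S^{k-1}$.

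By the linear Blaschke–Petkantschin formula [14], $k$ uniform vectors of $S^k$ are obtained by choosing $\xi$ uniformly and weighting $d\bar u_1\cdots d\bar u_k$ by $\Delta/\mathbb E\Delta$. Also $|\det(u_0,\dots,u_k)|=|\beta|\Delta$. Where $V_1\neq\emptyset$, the numbers $f_0,s_0,\beta$ are $\tilde O(\rho)$. Writing $\omega_j=|S^{j-1}|$, we obtain, uniformly,
$$\mu^D(dS)=(1+o(1))\,\frac{\omega_k}{\omega_D^2}\,\frac{\Delta^2}{\mathbb E\Delta}\,|\beta|\;dp\,dv\,df_0\,ds_0\,d\beta\,d\bar u.$$

For $i\ge1$, define $d_i\in\mathbb R^k$ by $\bar u_0\cdot d_i=1$ and $\bar u_j\cdot d_i=0$ for $j\ne0,i$. Put $d_0=0$. Let $\Theta$ be the largest difference between the last coordinates of two of the $d_i$.

The line $\Lambda_i$ has direction $\xi-\beta(1-\beta^2)^{-1/2}d_i$. Let $s_i$ be the $\nu$-component of this vector, and let $s<s'$ be the least and greatest of the $s_i$. Then $s'-s=(1+o(1))|\beta|\Theta$. Summing over the two signs of $\beta$,
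$$|\beta|\,d\beta\,ds_0=(2+o(1))\,\Theta^{-2}(s'-s)\,ds\,ds'.$$

We also need the bound $\Delta/\Theta\le k$. Write the last basis vector as $\sum_{i\ge1}m_i\bar u_i$. Some $|m_i|$ is at least $1/k$. The last coordinate of $d_i$ is $m_i\,\bar u_i\cdot d_i$, and $|\bar u_i\cdot d_i|\ge\Delta$ by Cramer's rule. The bound follows.

*Chords.* Put $\kappa=\kappa(p,v)$. Along $\Lambda_i$, the signed distance to $\partial X$ is
$$f_0+s_it-(1+\tilde O(\rho))\,\kappa t^2/2.$$
Measured from the apex, the chord endpoints therefore agree with the roots of $f_0+s_it-\kappa t^2/2$ up to factors $1+o(1)$.

Both roots increase with $s_i$. Let $t_1,t_2,t_3$ be the successive gaps between the four roots belonging to $s$ and $s'$. The intersection of the root intervals has length $t_2$, and their union has length $t_*=t_1+t_2+t_3$. Moreover,
$$(s'-s)\,df_0\,ds\,ds'=\frac{\kappa^4}{16}(t_1+t_2)(t_2+t_3)\,dt_1dt_2dt_3.$$
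To verify this, note that a line meeting the parabola $\kappa t^2/2$ at $t=r,r'$ has intercept–slope measure $\kappa^2|r-r'|\,dr\,dr'/4$. Replacing the intercepts of two lines by their crossing point has Jacobian $s'-s$. Then factor out the common translation of the roots.

*The limit.* Fix $p$, $v$ with $\kappa>0$, a generic $\bar u$, and the values $nt_1,nt_2,nt_3$. For large $n$, conditions 1 and 2 of Definition III.6 hold, and the chords lie in a cone of angle $o(1)$. Hence $\mu(V_1)\sim\gamma t_2$ and $\mu(V_2)\sim\gamma t_*$.

Whenever $V_1\ne\emptyset$, we have $\mu(V_1)\le2\gamma t_*$ and $\mu(V_2)\ge\gamma t_*/2$. With $\Delta/\Theta\le k$, this justifies dominated convergence in the variables $nt_i$. Finally,
$$\int_{\mathbb R_+^3}(t_1+t_2)(t_2+t_3)\,n\gamma t_2\,e^{-n\gamma t_*}\,dt_1dt_2dt_3=\frac{11}{(n\gamma)^5}.$$
Thus $\mathbb EN^\circ=(\lambda+o(1))n^{D-5}$, with
$$c_D=\frac{11\,\omega_{D-1}}{8\,D!\,\gamma^5\,\omega_D^2}\cdot\frac{\mathbb E[\Delta^2/\Theta^2]}{\mathbb E\Delta}.\tag{2}$$
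∎

### E. Higher Moments

Fix boundedly many *old* hyperplanes. The *mass* of a family of frames is its measure when the remaining hyperplanes are integrated against $n\mu$. Given $S$, the choice of $c$ always has mass $\preceq1$. We need three estimates.

**(M1)** *If at most $k-1$ members of $S$ are old, the frames with apex within $\rho$ of a given net point $p$ have mass $\preceq\rho^4$.*

Choose $k-1$ members first, including the old ones. They pass near $p$, so their mass is $\preceq1$. By condition 2, their common plane meets $T_p\partial X$ transversally, in a line within $\tilde O(\rho^2)$ of the apex. On this line near $p$, each of the other two members has value $\tilde O(\rho^2)$ and slope $\tilde O(\rho)$. Each therefore contributes mass $\preceq n\rho^3\preceq\rho^2$.

**(M2)** *If exactly $k$ members of $S$ are old, the total mass is $\preceq\rho$. If all are old, it is $\preceq1$.*

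In the first case, the new member crosses a bounded piece of a fixed line at an angle $\tilde O(\rho)$. This has mass $\preceq n\rho^2\preceq\rho$. The second case is immediate.

**(M3)** *Only $\tilde O(\rho^{1/2-k})$ net points lie within $\rho$ of a possible apex and within $\tilde O(\rho)$ of a given hyperplane.*

Near a possible apex, $\|\mathrm{II}\|\succeq1$. Cover this part of $\partial X$ by graph charts of radius $\eta^C$. In each chart, the given sensor has a first or second derivative of size $\succeq1$ in some fixed direction. The set where it is $\tilde O(\rho)$ therefore has area $\tilde O(\rho^{1/2})$.

Now expand $\mathbb E(N^\circ)_m$ by the Mecke formula, according to which hyperplanes the frames share.

*Tuples with a shared hyperplane.* Order the frames so that the first two share one. The first has mass $\preceq\Omega$ by (M1). The set $S$ of the second cannot consist entirely of hyperplanes of the first. Otherwise their simplices would have a common vertex, whereas distinct phantoms never touch.

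By (M1)–(M3), the second frame has mass $\preceq\rho^{1/2}\Omega+\rho$. Each later frame has mass $\preceq\max\{\Omega,1\}$. The total is $\preceq\rho^{1/2}\max\{\Omega,\Omega^m\}$.

*Tuples with no shared hyperplane.* Compare their integral with the integral for $(\mathbb EN^\circ)^m$. From both, discard the tuples in which a hyperplane of one frame meets a chord of another, or two apexes lie within $\rho^{1/2}$ of each other. By (M1) and (M3), these have mass $\preceq\rho^{1/2}\Omega^m$.

For the remaining tuples, the hyperplanes meeting chords of two different frames have $n\mu$-measure $\preceq n\rho\cdot\rho^{1/2}\preceq\rho^{1/2}$. So the probability that all the frames are free differs from the product of their individual probabilities by $\tilde O(\rho^{1/2})$. This proves Proposition IV.1. ∎
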